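# An Exact Crosstalk Threshold for Iterative Waterfilling under Per-Tone Interference Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterative waterfilling algorithm (IWFA) for the DSL power control game with asymmetric crosstalk. The convergence theorem of Luo and Pang replaces each crosstalk coefficient by its maximum over the tones and requires the resulting matrix to have spectral radius below one. We introduce an index $\kappa$, built from weighted $\ell_q$ norms of the individual tone matrices. If $\kappa<1$, the Nash equilibrium is unique, and both the fixed-order sequential IWFA and the simultaneous IWFA converge linearly. The index never exceeds that spectral radius, and for $m$ users it can be smaller by a factor of $m-1$. In particular, the IWFA converges if the crosstalk coefficients at each receiver on each tone sum to less than $1/2$. No larger constant works for all numbers of users. We also prove that the index is exact for classes of games. Fix irreducible per-tone bounds on the total crosstalk received and emitted between groups of users. If their index is below one, the IWFA converges on every game that obeys them. If it is above one, some game that obeys them, possibly with many users and tones, has multiple equilibria and limit cycles. The case $\kappa=1$ is left open.

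## 1. INTRODUCTION

Lines in a DSL binder disturb one another through crosstalk, and power control limits the damage without joint signal processing. In the IWFA of Yu, Ginis, and Cioffi [1], each user repeatedly chooses the spectrum that maximizes its own rate against the interference it measures. The fixed points are the Nash equilibria of a game. The basic question is how much crosstalk this process tolerates.

Luo and Pang [2] proved linear convergence in two cases: when the crosstalk is symmetric, and when $\rho(H^{\max})<1$. Here $\rho$ is the spectral radius, and $H^{\max}$ records the largest crosstalk coefficient of each ordered pair of users over all tones. Scutari, Palomar, and Barbarossa [3, 4] extended the second result to simultaneous and totally asynchronous updates, and removed from the maximum the tones that are never used. Related conditions appear in [5, 6]. Some hypothesis is needed, since the IWFA can oscillate [7, 8]. Uniqueness conditions stated through the spectral radii of individual tone matrices appear in [9, Section 4]. We do not use them, and Example 1 shows that these spectral radii alone cannot decide uniqueness.

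The maximum over tones is costly, because it treats interferers that are strong on different tones as if they were strong on the same tone. If the total crosstalk per receiver and tone is at most $R$, the condition $\rho(H^{\max})<1$ is guaranteed only for $R<1/(m-1)$. Euclidean conditions, such as the uniqueness test in [2, Proposition 2], are guaranteed only for $R=O(m^{-1/2})$; see Example 2. We show that the true threshold, uniformly in $m$, is $R=1/2$.

This is one case of a general result. Waterfilling is nonexpansive between suitably weighted $\ell_q$ norms for every $q\in[1,\infty]$, with weights that may vary from tone to tone. Optimizing the weights and the exponent gives the index $\kappa$. Theorem 1 proves convergence when $\kappa<1$, and contains the asymmetric theorem of [2]. Theorem 2 is a converse for irreducible bounds between groups of users: if $\kappa>1$, some game that obeys the bounds has a limit cycle. Thus, apart from the case $\kappa=1$, no criterion based only on such bounds can do better. The converse does not say that every individual game with $\kappa>1$ is unstable. In particular, our results do not subsume the symmetric theorem of [2].

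Several ideas come from earlier work. The case $q=2$ of our waterfilling inequality is in the tradition of the projection arguments in [2, 3]. Treating the positive and negative parts of the error separately is a device of [10]. The constants $c_q$ below are due to Franchetti [11]; see also [12, 13]. The converse is in the spirit of the necessity of scaled small-gain tests in robust control [14], and its last step uses a theorem of Pólya [15].

Section 2 defines the index. Section 3 proves convergence and also weakens the known condition for totally asynchronous updates. Section 4 proves the converse. Section 5 gives examples, Section 6 concludes, and the Appendix states the background results.

## 2. $\ell_q$ FORMULATION

There are $m$ users and $n$ tones. User $i$ has noise levels $\sigma_k^i>0$, masks $\mathrm{CAP}_k^i\in(0,\infty]$, and a budget $0<P^i_{\max}<\sum_k \mathrm{CAP}_k^i$. The crosstalk coefficient from user $j$ to user $i$ on tone $k$ is $\alpha_k^{ij}\ge0$. Let $H_k$ be the matrix of these coefficients, with zero diagonal, and let $H^{\max}$ be the entrywise maximum of the $H_k$. We write $p^i=(p^i_k)_k$ and $p_k=(p_k^i)_i$.

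The rate-maximizing response of user $i$ to the interference $I_k=(H_kp_k)_i$ is
$$
p_k^i=\big[\mu_i-\sigma_k^i-I_k\big]_0^{\mathrm{CAP}_k^i},\qquad \sum_k p_k^i=P_{\max}^i. \tag{1}
$$
The bracket clips to $[0,\mathrm{CAP}^i_k]$, and $\mu_i$ is the water level. A Nash equilibrium satisfies (1) for all $i$, and one always exists [2, Theorem 1]. The *sequential* IWFA applies (1) to users $1,\dots,m$ in turn. The *simultaneous* IWFA applies it to all users at once. In both cases $p^\nu$ denotes the powers after $\nu$ rounds.

Let $J_q(r)=\operatorname{sgn}(r)|r|^{q-1}$, with $J_q(0)=0$. Define sets of pairs of positive numbers by
$$
\begin{aligned}
\Omega_q&=\{(\xi,\eta):\ \xi^q\le J_q(1-v)+\eta^qv^q\ \ \forall v\ge0\},\qquad 1\le q<\infty,\\
\Omega_\infty&=\{(\xi,\eta):\ \eta\ge1,\ \ 1/\xi\ge 1+1/\eta\}.
\end{aligned}\tag{2}
$$
For instance, $\Omega_1$ is given by $\xi\le\min(1,\eta-1)$, and $\Omega_2$ by $\xi^2+1/(4\eta^2)\le1$. For each $q$ and each $\xi\in(0,1)$, the pair $(\xi,\eta)$ lies in $\Omega_q$ when $\eta$ is large enough.

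**Proposition 1.** *Let $x\in\mathbb R^n$ be the difference of one user's responses to two interference vectors, and let $y$ be the difference of those vectors. Then, for some $\lambda\in\mathbb R$,*
$$
\sum_kx_k=0,\qquad x_k\text{ lies between }0\text{ and }\lambda-y_k\quad\forall k. \tag{3}
$$
*Moreover, for any $q\in[1,\infty]$ and any pairs $(\xi_k,\eta_k)\in\Omega_q$,*
$$
\|(\xi_kx_k)_k\|_q\le\|(\eta_ky_k)_k\|_q. \tag{4}
$$

*Proof.* Clipping is nondecreasing and 1-Lipschitz. Hence (3) holds with $\lambda$ equal to the difference of the water levels.

Let $q<\infty$. If $x_k>0$, then $\lambda\ge x_k-|y_k|$, so $x_kJ_q(\lambda)\ge x_k^qJ_q(1-|y_k|/x_k)$. By (2),
$$
\xi_k^q|x_k|^q\le\eta_k^q|y_k|^q+x_kJ_q(\lambda). \tag{5}
$$
The same inequality holds for $x_k<0$ by symmetry, and trivially for $x_k=0$. Summing over $k$ removes the last term and gives (4).

Let $q=\infty$ and $A=\max_k\eta_k|y_k|$. If $x\ne0$, there are tones with $x_k>0>x_l$. Then $y_k<\lambda<y_l$, so $|\lambda|\le A$. Every tone therefore satisfies $|x_k|\le A(1+1/\eta_k)\le A/\xi_k$. □

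Property (3) also suffices to produce two equilibria.

**Proposition 2.** *Let the matrices $H_k$ be given. Suppose that, for every $i$, the vector $x^i$ is nonzero and satisfies (3) with some $\lambda_i$ and with $y_k=(H_kx_k)_i$. Then there are noise levels and budgets for which the game without masks has two distinct equilibria.*

*Proof.* Let $p=\max(x,0)$ and $p'=\max(-x,0)$ entrywise. Set $P^i_{\max}=\sum_kp^i_k=\sum_kp'^i_k>0$, and choose levels with $\mu_i-\mu_i'=\lambda_i$. The unclipped values
$$
A=\mu_i-\sigma_k^i-(H_kp_k)_i,\qquad A'=\mu_i'-\sigma_k^i-(H_kp'_k)_i
$$
satisfy $A-A'=\lambda_i-(H_kx_k)_i$, whatever $\sigma^i_k$ is.

If $x_k^i>0$, choose $\sigma_k^i$ so that $A=x_k^i$; then $A'\le0$ by (3). If $x_k^i<0$, make $A'=-x_k^i$; then $A\le0$. If $x_k^i=0$, make both values negative. Now $p$ and $p'$ both satisfy (1). Adding a large constant to all water levels and noise levels makes the noise positive. □

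We next define the bounds on the crosstalk. A *profile* $\mathcal B=(R_t,C_t)_{t=1}^T$ is a finite list of pairs of nonnegative $d\times d$ matrices, where $R_t$ and $C_t$ have the same zero entries. It is *irreducible* if $\sum_tR_t$ is a nonzero irreducible matrix.

A game *obeys* $\mathcal B$ if its users can be divided into groups $G_1,\dots,G_d$, and its tones into classes $1,\dots,T$, so that on each tone $k$ of class $t$,
$$
\sum_{j\in G_b}\alpha_k^{ij}\le R_t^{ab}\quad\forall i\in G_a,\qquad\quad
\sum_{i\in G_a}\alpha_k^{ij}\le C_t^{ab}\quad\forall j\in G_b.
$$
Thus $R_t$ bounds received crosstalk and $C_t$ bounds emitted crosstalk. The numbers of users and tones, the noise, the masks, and the budgets are unrestricted.

Let $K_{t,q}$ have entries $(R_t^{ab})^{1-1/q}(C_t^{ab})^{1/q}$, taken to be zero where $R_t^{ab}=0$. Define
$$
\kappa_q(\mathcal B)=\inf\ \max_t\big\|\operatorname{Diag}(\eta_t)\,WK_{t,q}W^{-1}\operatorname{Diag}(\xi_t)^{-1}\big\|_q,\qquad
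\kappa(\mathcal B)=\inf_{1\le q\le\infty}\kappa_q(\mathcal B). \tag{6}
$$
The norm is the induced $\ell_q$ norm. The first infimum runs over one positive diagonal matrix $W$, shared by all classes, and over pairs $(\xi_t^a,\eta_t^a)\in\Omega_q$. The index is monotone and homogeneous of degree one in $\mathcal B$.

Every game obeys its own profile, which has one user per group and $R_k=C_k=H_k$. We write $\kappa(H)$ for the index of that profile.

Finally, let $c_q$ be the least constant such that $\|Y-\mathbb EY\|_q\le c_q\|Y\|_q$ for all real random variables $Y$. Then $c_1=c_\infty=2$ and $c_2=1$. The Appendix gives the other values.

**Proposition 3.** *For every $q\in[1,\infty]$, the minimum of $\eta/\xi$ over $\Omega_q$ is $c_q$.*

*Proof.* For $q=1,\infty$, this follows from the explicit descriptions of $\Omega_q$. Let $1<q<\infty$. Apply (5) with $\lambda=\mathbb EY$, $y=Y$, and $x=\mathbb EY-Y$, and take expectations. This gives $c_q\le\eta/\xi$.

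Conversely, put $g(x)=|x|^q-c_q^q|1-x|^q$. Taking $Y=1-X$ shows that $\mathbb Eg(X)\le0$ whenever $\mathbb EX=0$. For two-point distributions this says that $g(x)/x\le g(x')/x'$ for all $x'<0<x$. Hence some $\mu\ge g(1)=1$ satisfies $g(x)\le\mu x$ for all $x\neq0$. Substituting $x=1/(1-v)$ and dividing by $|x|^q$ gives
$$
1\le\mu J_q(1-v)+c_q^qv^q\qquad\forall v\ge0,
$$
where $v=1$ follows by continuity. So $(\mu^{-1/q},c_q\mu^{-1/q})\in\Omega_q$. □

## 3. CONVERGENCE ANALYSIS OF THE IWFA

### *Sequential and simultaneous updates*

**Theorem 1.** *Suppose that a game obeys a profile with $\kappa(\mathcal B)<1$. Then it has a unique Nash equilibrium $p^*$. From every starting point, the sequential and the simultaneous IWFA satisfy $\|p^\nu-p^*\|=O(\zeta^\nu)$ for each $\zeta\in(\kappa(\mathcal B),1)$. In particular, this applies to every game with $\kappa(H)<1$.*

*Proof.* Fix $\theta$ with $\kappa(\mathcal B)<\theta<\zeta$. Choose $q,W,\xi_t,\eta_t$ so that all the norms in (6) are at most $\theta$. For $i\in G_a$ and a tone $k$ of class $t$, put $w_i=W_{aa}$ and $(\xi_k^i,\eta_k^i)=(\xi_t^a,\eta_t^a)$. Define
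$$
\|z\|_*=\|(w_i\xi_k^iz_k^i)_{i,k}\|_q .
$$
By the two norm bounds in the Appendix, the $(a,b)$ block of $H_k$ has norm at most $K_{t,q}^{ab}$, and
$$
\big\|\big(w_i\eta_k^i(H_kz_k)_i\big)_{i,k}\big\|_q\le\theta\|z\|_*\qquad\forall z. \tag{7}
$$

Let $p^*$ be any equilibrium, and put $x^\nu=p^\nu-p^*$. In round $\nu\ge1$, the interference seen by user $i$ differs from its equilibrium value by
$$
y_k^{\nu,i}=\sum_j\alpha_k^{ij}x_k^{\nu-\tau_{ij},\,j}.
$$
Here $\tau_{ij}=0$ if the update is sequential and $j<i$, and $\tau_{ij}=1$ otherwise. Fix $N$ and take norms over time:
$$
X_k^i=\|(\zeta^{-\nu}x_k^{\nu,i})_{\nu=0}^N\|_q,\qquad Y_k^i=\|(\zeta^{-\nu}y_k^{\nu,i})_{\nu=1}^N\|_q .
$$
Since $\tau_{ij}$ does not depend on $\nu$, Minkowski's inequality gives $Y_k^i\le\zeta^{-1}(H_kX_k)_i$. Apply (4) to each user in each round, and then apply (7):
$$
\|X\|_*\le\|x^0\|_*+\|(w_i\eta_k^iY_k^i)_{i,k}\|_q\le\|x^0\|_*+\frac\theta\zeta\|X\|_* .
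$$
It follows that
$$
\|x^N\|_*\le\zeta^N\|X\|_*\le\frac{\zeta^N}{1-\theta/\zeta}\,\|x^0\|_* .
$$
Starting the iteration at a second equilibrium proves uniqueness. □

**Corollary 1.** *For every game, every $q\in[1,\infty]$, and every positive diagonal matrix $W$,*
$$
\kappa(H)\le c_q\max_k\|WH_kW^{-1}\|_q,\qquad\quad \kappa(H)\le\rho(H^{\max}).
$$
*In particular, the conclusions of Theorem 1 hold under either of the following conditions:*

(a) $\sum_{j\ne i}\alpha_k^{ij}<1/2$ *for all $i$ and $k$;*

(b) $\sum_{i\ne j}\alpha_k^{ij}<1/2$ *for all $j$ and $k$.*

*Proof.* For the first bound, use the optimal pair from Proposition 3 for every user and tone. Conditions (a) and (b) are the cases $q=\infty$ and $q=1$ with $W=I$.

For the second bound, let $r>\rho(H^{\max})$. Choose positive vectors $u,v$ with $H^{\max}u\le ru$ and $(H^{\max})^Tv\le rv$, and put $W=\operatorname{Diag}(\sqrt{v_i/u_i})$. Both $WH^{\max}W^{-1}$ and its transpose map the positive vector $(\sqrt{u_iv_i})_i$ to at most $r$ times itself. By Schur's test, $\|WH_kW^{-1}\|_2\le\|WH^{\max}W^{-1}\|_2\le r$. Now use $c_2=1$. □

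The hypothesis $\rho(\Upsilon)<1$ of [2, Theorem 2] says that $I-H^{\max}$ is a nonsingular M-matrix, which is equivalent to $\rho(H^{\max})<1$. So Theorem 1 contains that theorem.

It also accommodates the refinement in [3, 4]. If user $i$ never uses tone $k$ in a best response, then row and column $i$ of $H_k$ may be set to zero. Indeed, $x_k^i=0$ after the first update, and tones with $x_k=0$ may be omitted from both sides of (4).

### *Totally asynchronous updates*

For arbitrary schedules and delays, the condition in [4] is again the worst-tone spectral radius condition. Property (3) shows that only two tones need to be considered at a time.

**Proposition 4.** *Suppose that some positive vector $w$ satisfies*
$$
\sum_{j\ne i}\max(\alpha_k^{ij},\alpha_l^{ij})\,w_j<w_i\qquad\forall i,k,l. \tag{8}
$$
*Then the equilibrium is unique. The totally asynchronous IWFA converges to it from every feasible starting point that uses the full budgets.*

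*Proof.* The oscillation $\operatorname{osc}(x)=\max_kx_k-\min_kx_k$ is a norm on vectors with zero sum. Let $e$ be the difference of two allocations that use the full budgets, and let $x$ be the difference of user $i$'s responses to them. If $x\neq0$, let its maximum and minimum occur at tones $k$ and $l$. Then $x_k>0>x_l$, and (3) gives
$$
\operatorname{osc}(x)\le y_l-y_k=\sum_j\big(\alpha_l^{ij}e_l^j-\alpha_k^{ij}e_k^j\big)\le\sum_j\max(\alpha_k^{ij},\alpha_l^{ij})\operatorname{osc}(e^j).
$$
The last step uses $\min e^j\le0\le\max e^j$. The best-response map is therefore a contraction in the block maximum norm $\max_i\operatorname{osc}(e^i)/w_i$. The asynchronous convergence theorem in the Appendix applies. □

Condition (8) follows from $\rho(H^{\max})<1$, and also from Corollary 1(a). Unused tones may be deleted as above.

## 4. CONSTRUCTION OF LIMIT CYCLES

We now show that the hypothesis of Theorem 1 cannot be relaxed.

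**Theorem 2.** *Let $\mathcal B$ be an irreducible profile with $\kappa(\mathcal B)>1$. Then some game without masks obeys $\mathcal B$ and has at least two Nash equilibria. Moreover, on this game the sequential IWFA has a cycle of period two, and the simultaneous IWFA has a cycle of period three.*

For each exponent $q$, duality will supply a partial obstruction to uniqueness. We will combine these obstructions at different power scales into a single game.

Let $E=\{(t,a,b):R_t^{ab}>0\}$, and put $\gamma_t^{ab}=C_t^{ab}/R_t^{ab}$ on $E$. Decreasing the $C_t$ slightly preserves $\kappa>1$, so we may assume that these ratios are rational.

### *Cells and plans*

A *cell* is a tuple $c=(t,a,u,\lambda,s)$ with $u>0$, $\lambda\ne0$, $s\in\mathbb R_+^d$, and
$$
\lambda>u-(R_ts)_a. \tag{9}
$$
Its *type* is $(t,a)$. It describes a user of group $a$ on a tone of class $t$. Between two equilibria, this user's power changes by $u$, its water level changes by $\lambda$, and the powers of its interferers in group $b$ change by $-s_b$.

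A *plan* is a finite set of cells with positive weights $\pi_c$. Its *balances* are the following finitely supported functions of $r>0$, defined for $(t,a,b)\in E$ and for each group $a$:
$$
S_t^{ab}(r)=\gamma_t^{ab}\!\!\sum_{\substack{c\text{ of type }(t,b)\\ u=r}}\!\!\pi_c\ -\!\!\sum_{\substack{c\text{ of type }(t,a)\\ s_b=r}}\!\!\pi_c,
\qquad
L^a(r)=-\!\!\sum_{\substack{c\text{ in group }a\\ |\lambda|=r}}\!\!\pi_c\frac u\lambda .
$$
The first compares the supply of interferers with the demand for them. The second keeps track of the power budgets.

**Proposition 5.** *Suppose that a nonempty plan has integer weights and nonnegative balances. Then some game without masks obeys $\mathcal B$ and has two equilibria.*

*Proof.* For each cell $c=(t,a,u,\lambda,s)$ and each sign $\tau=\pm1$, create $\pi_c$ *slots* of class $t$ and group $a$, with value $\tau u$ and level $\tau\lambda$.

We first define crosstalk among the slots of one class $t$. Consider a slot as above, and a group $b$ with $R_t^{ab}>0$ and $s_b>0$. Let $U$ be the set of slots of class $t$ and group $b$ whose value is $-\tau s_b$. This set is nonempty because $S_t^{ab}(s_b)\ge0$. Give our slot the coefficient $R_t^{ab}/|U|$ from each member of $U$.

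The row sums of the $(a,b)$ block are then at most $R_t^{ab}$. Since $S_t^{ab}\ge0$, at most $\gamma_t^{ab}|U|$ slots of group $a$ hear the members of $U$. Hence the column sums are at most $C_t^{ab}$. No slot hears itself, because the signs are opposite. The values heard by our slot, weighted by their coefficients, sum to $y=-\tau(R_ts)_a$. By (9), its value $\tau u$ lies between $0$ and $\tau\lambda-y$.

We next assign users to slots. Let $N$ be the total number of slots. For each pair $(a,\ell)$ of a group and a level that occurs, create $N$ users of group $a$, indexed modulo $N$, with $\lambda_i=\ell$. For each class, assign its slots injectively to users with the same group and level. The $N$ cyclic shifts of this assignment define $N$ tones of that class. On each tone, a user in a slot takes the value of the slot as $x^i_k$ and inherits its crosstalk. All other users have $x_k^i=0$, and neither cause nor receive crosstalk.

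Each user with group $a$ and level $\ell$ occupies every slot with that group and level exactly once. Such a slot has value $\ell u/\lambda$, so the user's values sum to $-\ell L^a(|\ell|)$. Add $N'$ tones without crosstalk, and give this user the value $\ell L^a(|\ell|)/N'$ on each. Since $L^a\ge0$, that value lies between $0$ and $\ell$ when $N'$ is large. All the hypotheses of Proposition 2 now hold. □

### *Plans for a single exponent*

For a balance $F$ and a real number $q$, define the transform $\widehat F(q)=\sum_rF(r)r^q$. Call a plan *good at $q$* if all its transforms are positive at $q$. This condition is open in $q$.

Call a plan *simple* if every $S_t^{ab}$ is nonnegative and nonzero, and every $L^a$ is supported on two points, with opposite signs there.

**Proposition 6.** *Under the hypotheses of Theorem 2, the following hold.*

(a) *For each $q\in[1,\infty)$, some plan is good at $q$.*

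(b) *Some simple plan is good at all sufficiently large $q$.*

(c) *For each $\delta>0$, some simple plan is good at all $q\le1-\delta$.*

*Proof.* (a) Suppose not. The vectors of transforms at $q$ form a convex cone that misses the open positive orthant. By separation, there are nonnegative multipliers $f_t^{ab}$ and $\omega_a$, not all zero, such that every cell satisfies
$$
g_t^au^q\le\omega_auJ_q(\lambda)+\sum_bf_t^{ab}s_b^q,\qquad\text{where }\ g_t^a=\sum_{a'}\gamma_t^{a'a}f_t^{a'a}.
$$
Terms with indices outside $E$ are zero. Set $u=1$ and let $\lambda$ decrease to $1-(R_ts)_a$. We obtain
$$
g_t^a\le\omega_aJ_q\big(1-(R_ts)_a\big)+\sum_bf_t^{ab}s_b^q\qquad\forall s\ge0. \tag{10}
$$
When $(R_ts)_a=1$, this follows by applying the inequality to $(1+\epsilon)s$, dropping the nonpositive term, and letting $\epsilon\to0$.

Taking $s=0$ gives $g_t^a\le\omega_a$, so $\omega\ne0$. Suppose that $\omega_b=0$. Then $f_t^{ab}=0$ for all $t$ and $a$. If $R_t^{ab}>0$, taking $s$ to be a large multiple of the unit vector $e_b$ in (10) forces $\omega_a=0$. Irreducibility therefore gives $\omega>0$.

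If row $a$ of $R_t$ is nonzero, let
$$
h_t^a=\min\Big\{\sum_bf_t^{ab}s_b^q:\ s\ge0,\ (R_ts)_a=1\Big\}.
$$
Then (10) gives
$$
0\le g_t^a\le\omega_aJ_q(1-v)+h_t^av^q\qquad\forall v\ge0, \tag{11}
$$
and $v=2$ shows that $h_t^a>0$. For a zero row, put $h_t^a=0$. In both cases $h_t^a(R_ts)_a^q\le\sum_bf_t^{ab}s_b^q$ for all $s\geq 0$. Substitute $s_b=(\gamma_t^{ab})^{1/q}z_b$ and sum over $a$:
$$
\sum_ah_t^a(K_{t,q}z)_a^q\le\sum_bg_t^bz_b^q\qquad\forall z\ge0. \tag{12}
$$

Fix $\epsilon>0$. For a nonzero row, define
$$
(\eta_t^a)^q=(1+\epsilon)h_t^a/\omega_a,\qquad(\xi_t^a)^q=\inf_{v\ge0}\{J_q(1-v)+(\eta_t^a)^qv^q\}.
$$
By (11), the infimum is at least $g_t^a/\omega_a$. It is also positive: the expression is at least $2^{1-q}$ for $v\le1/2$, and at least $\epsilon 2^{-q}h_t^a/\omega_a$ for $v\ge1/2$. For a zero row, take any pair in $\Omega_q$ with $(\xi_t^a)^q=1/(1+\epsilon)$.

With $W=\operatorname{Diag}(\omega_a^{1/q})$, inequality (12) now gives $\kappa_q^q\le(1+\epsilon)^2$. Letting $\epsilon\to0$ contradicts $\kappa>1$.

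(b) Define $\Phi_D(w)=\max_t\sum_{j=1}^DR_t^jw$, with the maximum taken componentwise. Brouwer's theorem gives a vector $w_D$ in the unit simplex with $\Phi_D(w_D)=\rho_Dw_D$. Irreducibility implies that $w_D>0$.

We claim that $\rho_D>1$ for some $D$. Otherwise, a limit point $w$ of the $w_D$ satisfies $\Phi_D(w)\le w$ for all $D$, and again $w>0$. Thus $y_t=\sum_{j\ge1}R_t^jw\le w$, and $R_t(w+y_t)=y_t$. Put $v_t=(1-\epsilon)y_t+\epsilon w$. Then $0<v_t\le w$ and
$$
R_t(w+v_t)\le(1+\epsilon)y_t\le\frac{1+\epsilon}{1-\epsilon}\,v_t .
$$
In (6), take $W=\operatorname{Diag}(w)^{-1}$, $\eta_t=w/v_t$, and $\xi_t=w/(w+v_t)$, with componentwise division. Letting $\epsilon\to0$ gives $\kappa_\infty\le1$, a contradiction.

Fix such a $D$, write $w=w_D$, and choose $1<\rho'<\rho''<\rho_D$. Fix $\Gamma$ with $\Gamma\gamma_t^{ab}>1$ on $E$. Put $u_{t,-1}=0$ and $u_{t,j}=w+R_tu_{t,j-1}$. The plan has two kinds of cells.

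- For all $t$, $a$, and $0\le j<D$, take $(t,a,u_{t,j}^a,\rho'w_a,u_{t,j-1})$ with weight $\Gamma^{D-j}$.
- For each $a$, choose $t$ with $(R_tu_{t,D-1})_a=\rho_Dw_a$. Take $(t,a,u,-\rho''w_a,u_{t,D-1})$ with weight one, where $0<u<(\rho_D-\rho'')w_a$.

All of these satisfy (9). In $S_t^{ab}$, each demand for $u^b_{t,j}$ has weight $\Gamma^{D-j-1}$ and is matched by a supply $\gamma_t^{ab}\Gamma^{D-j}$. Hence $S_t^{ab}$ is nonnegative and nonzero. The balance $L^a$ is negative at $\rho'w_a$ and positive at the larger point $\rho''w_a$. So the plan is simple, and it is good at all large $q$.

(c) For all $t$ and $a$, take the cell $(t,a,1,2,0)$ with weight $\Gamma$. For each $a$, also choose one $(t,a,b)\in E$ and take $(t,a,R_t^{ab}/2,-\epsilon,e_b)$ with weight one. For small $\epsilon>0$, these are cells and the plan is simple. Moreover,
$$
\widehat L^a(q)=\tfrac12R_t^{ab}\epsilon^{q-1}-T\Gamma\,2^{q-1}.
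$$
This is positive for all $q\le1-\delta$ when $\epsilon$ is small enough. □

### *Combining the exponents*

*Proof of Theorem 2.* A plan that is good at $1$ is good on $[1-\delta,1]$ for some $\delta>0$. By Proposition 6 and compactness, there are numbers $q_1<\dots<q_M$ and plans $\Pi_0,\dots,\Pi_M$ that are good, respectively, on
$$
(-\infty,q_1],\quad[q_1,q_2],\quad\dots,\quad[q_M,\infty).
$$
The first and last plans are simple.

*Step 1: rounding.* Take a rational $\beta>1$ close to one. In every cell, round $u$, $|\lambda|$, and each positive $s_b$ down to an integer power of $\beta$. Since (9) is strict, cells remain cells. By continuity, the plans remain good on the bounded intervals, and the two end plans remain good at $q_1$ and $q_M$.

Equal numbers are rounded equally, and distinct numbers keep their order. The end plans therefore remain simple. Each of their transforms $\widehat L^a$ has the form $A_1r_1^q-A_2r_2^q$ with $A_1,A_2>0$, and the order of $r_1$ and $r_2$ is unchanged. So they remain good on their entire half-lines.

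All transforms are now Laurent polynomials in $z=\beta^q$. Multiplying $u,\lambda,s$ by $\beta$ in every cell of a plan produces a plan whose transforms are multiplied by $z$. Plans can also be added, and their weights can be scaled. Hence a plan can be multiplied by any nonzero polynomial in $z$ with nonnegative coefficients.

*Step 2: one plan for all exponents.* Let $z_i=\beta^{q_i}$, and let $Z_0,\dots,Z_M$ be the corresponding intervals of $z\in(0,\infty)$. Define
$$
\phi_i(z)=\prod_{j=1}^i\frac z{z_j},\qquad\Pi=\sum_{i=0}^M\phi_i^N\,\Pi_i .
$$
We claim that all transforms of $\Pi$ are positive on $(0,\infty)$ when $N$ is large. Fix a balance, and let $P_i(z)$ be its transform for $\Pi_i$. Thus $P_i>0$ on $Z_i$.

For $j\ne i$, the ratio $\phi_j/\phi_i$ is a nonconstant monomial that is at most one on $Z_i$. It equals one only at a common endpoint of $Z_i$ and $Z_j$, and $P_j$ is positive near such a point. So on the set $\{z\in Z_i:P_j(z)\le0\}$, the ratio is bounded by a constant less than one.

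Also, $(\phi_j/\phi_i)^{N_0}|P_j|/P_i$ is bounded on $Z_i$ for some $N_0$. Indeed, $P_j/P_i$ is a rational function with no pole in $Z_i$, and $\phi_j/\phi_i$ decays at least like $z$ or $1/z$ at the open end of $Z_0$ or $Z_M$.

It follows that the negative terms of $\sum_j\phi_j^NP_j$ are $o(\phi_i^NP_i)$ as $N\to\infty$, uniformly on $Z_i$. There are finitely many intervals and balances, so the claim follows.

*Step 3: nonnegative balances.* By Pólya's theorem, all transforms of $(1+z)^{N'}\Pi$ have nonnegative coefficients when $N'$ is large. These coefficients are the values of its balances. For the fixed cells of this plan, nonnegativity of the weights and balances is a finite homogeneous linear system. Its coefficients are rational, because $\beta$ and the $\gamma_t^{ab}$ are rational. Since it has a nonzero solution, it has a nonzero integer solution. Proposition 5 now gives a game that obeys $\mathcal B$ and has equilibria $p\ne p'$.

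*Step 4: cycles.* Take three copies of the users, arranged in layers $1,2,3$. A copy of user $i$ keeps its group, noise, and budget. It receives crosstalk $\alpha_k^{ij}$ from the copy of $j$ in the next layer, cyclically. Row and column sums are unchanged, so the new game obeys $\mathcal B$. It has the equilibria $(p,p,p)$ and $(p',p',p')$.

A layer responds to $p$ with $p$, and to $p'$ with $p'$. Number the users layer by layer. One sequential round then maps $(p',p,p')$ to $(p,p',p)$, and the next round maps it back. A simultaneous round shifts the layers cyclically, so $(p',p,p')$ has period three. □

With a single group and a single class, the threshold is explicit.

**Corollary 2.** *For $R,C>0$, put*
$$
\kappa(R,C)=\inf_{1\le q\le\infty}c_q\,R^{1-1/q}C^{1/q}.
$$
*Consider the games in which every $H_k$ has row sums at most $R$ and column sums at most $C$. If $\kappa(R,C)<1$, the conclusions of Theorem 1 hold for all these games. If $\kappa(R,C)>1$, one of them has multiple equilibria and limit cycles.*

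*Furthermore, for each $q\in[1,\infty]$ and $\epsilon>0$, some game with $\max_k\|H_k\|_q\le(1+\epsilon)/c_q$ has multiple equilibria and limit cycles. Thus the constants in the norm condition of Corollary 1, including $1/2$, are optimal.*

*Proof.* By Proposition 3, $\kappa(R,C)$ is the index of the profile with $d=T=1$. Theorems 1 and 2 give the first part.

The function $\psi(s)=\log c_{1/s}$ is convex and continuous on $[0,1]$; see the Appendix. Hence there is an affine function $\ell$ with $\ell<\psi$ on $[0,1]$ and $\ell(1/q)\ge\psi(1/q)-\log(1+\epsilon)$. Choose $R$ and $C$ so that $R^{1-s}C^s=e^{-\ell(s)}$ for all $s$. Then $\kappa(R,C)>1$. The game given by Theorem 2 satisfies
$$
\|H_k\|_q\le R^{1-1/q}C^{1/q}\le(1+\epsilon)/c_q .
$$
□

## 5. EXAMPLES

**Example 1.** The spectral radii of the individual tone matrices do not decide uniqueness. Take $m=n=2$ and $\alpha_1^{12}=\alpha_2^{21}=2$, with all other crosstalk zero. Use unit budgets, no masks, $\sigma^1=(1,2)$, and $\sigma^2=(2,1)$. Then $\rho(H_1)=\rho(H_2)=0$. Nevertheless, for every $x\in[0,1]$, the allocations $p^1=(x,1-x)$ and $p^2=(1-x,x)$ satisfy (1) with both water levels equal to $3-x$.

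**Example 2.** Let $n=m\ge3$. On tone $k$, let user $k$ interfere with every other user with coefficient $\alpha$, and let there be no other crosstalk. Then $\rho(H^{\max})=(m-1)\alpha$.

In (6), take $q=\infty$ and $W=I$. On tone $k$, take $\eta_k^i=1$ for $i\ne k$ and let $\xi_k^k\to1$. This gives $\kappa(H)\le\alpha$.

The most general uniqueness condition in [2, Proposition 2] requires that
$$
\max_i\sum_kz_k^i\big(z_k^i+(H_kz_k)_i\big)>0\qquad\forall z\ne0 .
$$
For $z_k^k=1$ and $z_k^i=-\alpha/2$ when $i\ne k$, every one of these sums equals $1-(m-1)\alpha^2/4$. The condition therefore fails once $\alpha\ge2/\sqrt{m-1}$.

The Euclidean case of our own test has the same limitation. Pairs in $\Omega_2$ satisfy $\eta>1/2$ and $\xi<1$, so the tone $k$ with the smallest $W_{kk}$ shows that $\kappa_2\ge\alpha\sqrt{m-1}/2$. Table 1 summarizes the comparison.

**Table 1:** Ranges of $\alpha$ covered in Example 2 when every tone is usable.

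| Criterion | Conclusion | Range |
|---|---|---|
| Worst-tone spectral radius [2, 3, 4] | Convergence | $\alpha<1/(m-1)$ |
| [2, Proposition 2] | Uniqueness | at most $\alpha<2/\sqrt{m-1}$ |
| Proposition 4 | Asynchronous convergence | $\alpha<1/2$ |
| Theorem 1 | Linear convergence | at least $\alpha<1$ |

**Example 3.** Exponents other than $1$, $2$, and $\infty$ are needed. For $R=0.55$ and $C=2.2$, we have $\kappa_1=4.4$ and $\kappa_2=\kappa_\infty=1.1$. However,
$$
\kappa_3^3=\frac{17+7\sqrt7}{27}\,R^2C<0.88 .
$$
Hence the IWFA converges on every game with these row and column bounds.

## 6. CONCLUSIONS

We have replaced the worst-tone spectral radius in the convergence theory of the IWFA by an index that is never larger and can be smaller by a factor of $m-1$. For an irreducible profile, this index separates guaranteed linear convergence from the existence of a game with multiple equilibria and limit cycles.

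Several questions remain. We have not treated the case $\kappa=1$. The games in Theorem 2 may be large, and the exact threshold for a prescribed number of users may be higher. It would also be useful to find the exact threshold for totally asynchronous updates, for which Proposition 4 gives only a sufficient condition.

## APPENDIX

## BACKGROUND ON NORMS, POLYNOMIALS, AND ASYNCHRONOUS ITERATIONS

*Norm bounds.* By Hölder's inequality, a nonnegative matrix with row sums at most $R$ and column sums at most $C$ has $\ell_q$ norm at most $R^{1-1/q}C^{1/q}$. By the triangle inequality, the $\ell_q$ norm of a block matrix is at most the $\ell_q$ norm of the matrix formed by the norms of its blocks.

*The centering constant.* For $1<q<\infty$,
$$
c_q=\max_{0\le a\le1}\big(a^{q-1}+(1-a)^{q-1}\big)^{1/q}\big(a^{1/(q-1)}+(1-a)^{1/(q-1)}\big)^{1-1/q};
$$
see [11, 12, 13]. In particular, $c_3^3=(17+7\sqrt7)/27$ [12, Theorem 2.3]. We always have $c_q\le2$, and the formula with $a$ small shows that $c_q\to2$ as $q\to1$ or $q\to\infty$. Since $c_q$ is the norm of $I-\mathbb E$ on $L_q[0,1]$, the Riesz–Thorin theorem shows that $\log c_q$ is convex in $1/q$.

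*Pólya's theorem* [15]. If a real homogeneous polynomial is positive on the closed unit simplex, then its product with every sufficiently high power of the sum of the variables has nonnegative coefficients. A Laurent polynomial $P$ that is positive on $(0,\infty)$ has positive lowest and highest coefficients. After homogenization, the theorem shows that $(1+z)^NP(z)$ has nonnegative coefficients for all large $N$.

*Asynchronous convergence* [16, Chapter 6]. Let a map of a Cartesian product of closed sets into itself be a contraction in a weighted block maximum norm. Suppose that every block is updated infinitely often, and that the times of the information used in the updates tend to infinity. Then the iterates converge to the unique fixed point.

## REFERENCES

[1] W. Yu, G. Ginis, and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE Journal on Selected Areas in Communications*, vol. 20, no. 5, pp. 1105–1115, 2002.

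[2] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP Journal on Applied Signal Processing*, vol. 2006, Article ID 24012, 2006.

[3] G. Scutari, D. P. Palomar, and S. Barbarossa, "Optimal linear precoding strategies for wideband non-cooperative systems based on game theory, Part II: Algorithms," *IEEE Transactions on Signal Processing*, vol. 56, no. 3, 2008. arXiv:0707.0871.

[4] G. Scutari, D. P. Palomar, and S. Barbarossa, "Asynchronous iterative waterfilling for Gaussian frequency-selective interference channels," *IEEE Transactions on Information Theory*, vol. 54, no. 7, 2008. arXiv:0801.2480.

[5] K. W. Shum, K.-K. Leung, and C. W. Sung, "Convergence of iterative waterfilling algorithm for Gaussian interference channels," *IEEE Journal on Selected Areas in Communications*, vol. 25, no. 6, pp. 1091–1100, 2007.

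[6] G. Scutari, F. Facchinei, J.-S. Pang, and D. P. Palomar, "Real and complex monotone communication games," *IEEE Transactions on Information Theory*, vol. 60, no. 7, 2014. arXiv:1212.6235.

[7] A. Leshem and E. Zehavi, "Game theory and the frequency selective interference channel: A tutorial," arXiv:0903.2174, 2009.

[8] S. He, M. Li, S. Zhang, and Z.-Q. Luo, "A nonconvergent example for the iterative water-filling algorithm," *Numerical Algebra, Control and Optimization*, vol. 1, no. 1, pp. 147–150, 2011.

[9] G. Scutari, D. P. Palomar, and S. Barbarossa, "Optimal linear precoding strategies for wideband non-cooperative systems based on game theory, Part I: Nash equilibria," *IEEE Transactions on Signal Processing*, vol. 56, no. 3, 2008. arXiv:0707.0568.

[10] R. Cendrillon, J. Huang, M. Chiang, and M. Moonen, "Autonomous spectrum balancing for digital subscriber lines," *IEEE Transactions on Signal Processing*, vol. 55, no. 8, 2007.

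[11] C. Franchetti, "The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant," *Bollettino dell'Unione Matematica Italiana B (7)*, vol. 4, pp. 803–821, 1990.

[12] I. Pinelis, "Optimal re-centering bounds, with applications to Rosenthal-type concentration of measure inequalities," arXiv:1111.2622, 2011.

[13] E. Shargorodsky and T. Sharia, "Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces," arXiv:2008.06925, 2020.

[14] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Transactions on Automatic Control*, vol. 39, no. 4, pp. 714–724, 1994.

[15] G. Pólya, "Über positive Darstellung von Polynomen," *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, vol. 73, pp. 141–145, 1928.

[16] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.
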